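\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vf}{\varphi}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\Large\bf Sharp Prophet Inequalities for the Dividends of a Compound Poisson Process under an Independent Stochastic Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf Abstract}\;\; We consider a compound Poisson surplus with premium rate $c$, net profit rate $\mu>0$ and a general claim distribution. Dividends are paid at a rate of at most $M$ and are discounted by an arbitrary independent stochastic factor, for example that of the Vasicek model. We construct one strategy which uses no information about interest rates and, if $M\le\mu$, earns at least $1/e$ of the optimal value in all these models simultaneously. The guarantee holds even against a manager who foresees every rate and every claim. For general $M$ the guaranteed fraction is $A/M$, where $Ae^{-A/c}=me^{-m/\mu}$, $0<A<m=\min\{M,\mu\}$. For unrestricted dividends and nonnegative independent rates, a second strategy earns the fraction $1/K$, where $Ke^{1-K}=\mu/c$, $K>1$. In the worst case over claim distributions and interest rate models both constants are best possible. They are exactly the factors by which the optimal value can differ between two such models with the same initial yield curve.

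\vspace{3mm}{\bf Keywords:} Optimal dividends, Interest rate, Vasicek model, Yield curve, Prophet inequality, Survival probability
\end{minipage}
\end{center}

\section{Introduction}
The valuation of an insurance company by its expected discounted dividends goes back to De Finetti \cite{DF}. For a compound Poisson surplus and a constant interest rate the resulting control problem is well understood. Gerber and Shiu \cite{GS} treated bounded dividend rates and exponential claims, for which a threshold strategy is optimal. Loeffen \cite{Lo} and Kyprianou, Loeffen and P\'erez \cite{KLP} established barrier and threshold strategies for completely monotone jump densities. For general claims, Azcue and Muler \cite{AM05,AM12} obtained band strategies by viscosity methods. All these strategies are tuned to the value of the interest rate.

When the interest rate is random, the usual approach is to choose a model for it and to add it to the state. For a Brownian surplus this was carried out by Jiang and Pistorius \cite{JP} and Akyildirim et al.\ \cite{AGRS} with Markov chains, by Eisenberg \cite{Ei} with geometric Brownian and Vasicek discounting, and by Bandini et al.\ \cite{BDFG} with the Cox--Ingersoll--Ross model. Cao et al.\ \cite{CGLL} recently studied equilibrium strategies under heterogeneous discount rates. Our starting point is the work of Tian and Zhang \cite{TZ} on the compound Poisson surplus with bounded dividend rates. Under geometric Brownian discounting and exponential claims they found an optimal strategy that never looks at the discounting process. Under the Vasicek model they proved that the value function is a viscosity solution of a two-dimensional equation, and they left the construction of a strategy open. The contrast between their two models raises two questions. How much can be lost by not looking at the interest rate? And is there a strategy that performs well whichever interest rate model is the true one?

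We answer both questions for a surplus with positive net profit and an independent interest rate. In Section 3 we construct a surplus-dependent dividend rate from the classical survival probability alone. If the bound on the dividend rate does not exceed the net profit rate, it earns at least $1/e$ of the value available to a manager with complete foresight. This holds for every claim distribution, and the interest rate may be negative and need not be Markovian. A general bound on the dividend rate gives another explicit constant. In Section 4 we treat unrestricted dividends under nonnegative rates, where the constant depends only on the safety loading. In Section 5 we prove that both constants are sharp in the worst case, already against a manager who only observes the interest rate. We know of no earlier comparison of this kind for the dividend problem that is uniform over interest rate models.

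Comparisons with complete foresight are called prophet inequalities and originate in optimal stopping, see Krengel and Sucheston \cite{KS}. The idea of paying just enough to maintain a fixed ratio in every scenario is familiar from one-way trading, see El-Yaniv et al.\ \cite{EFKT}. The two classes of strategies we use are also known. The first gives a level-dependent risk process \cite{AA,CPRY}. The second gives a tax process in the sense of Albrecher and Hipp \cite{AH} and Albrecher et al.\ \cite{ABBR}, and we use its description by excursions due to Kyprianou and Zhou \cite{KZ}. Our contribution is the choice of the strategies within these classes, the inequalities, and their sharpness.

\section{Problem Formulation}
The surplus before dividends is
\[
X_t=x+ct-\sum_{i=1}^{N(t)}Y_i ,
\]
where $x\ge0$, $N$ is a Poisson process with intensity $\lambda>0$, and the claims $Y_i>0$ are i.i.d.\ with distribution $G$ and independent of $N$. We assume throughout that
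\[
\mu:=c-\lambda\E Y_1>0 .
\]
A \emph{discounting factor} is a positive continuous process $D$ with $D_0=1$ which is independent of $X$ and has finite means $P(t):=\E D_t$. The main example is $D_t=\exp\{-\int_0^tr_sds\}$ for a short rate $r$. The numbers $P(t)$ are the initial bond prices, so to know $P$ is to know the initial yield curve.

A strategy is a nondecreasing right-continuous process $L$ with $L_{0-}=0$. Its surplus, ruin time and return are
\[
X^L_t=X_t-L_t,\qquad \tau^L=\inf\{t\ge0:X^L_t<0\},\qquad J^L(x)=\E\int_{[0,\tau^L)}D_t\,dL_t .
\]
Dividends are \emph{restricted} if we require $L_t=\int_0^tl_sds$ with $0\le l_s\le M$, and \emph{unrestricted} otherwise. In either case we consider three suprema of $J^L(x)$:
\begin{itemize}
\item $V^-(x)$, over strategies adapted to $X$ alone, which we call \emph{rate-blind};
\item $V(x)$, over strategies adapted to $(X,D)$, which is the usual value function;
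\item $V^+(x)$, over all strategies, including those that depend on the future of $X$ and $D$.
\end{itemize}
Thus $V^-\le V\le V^+$. For a rate-blind strategy, independence allows us to replace $D_t$ by $P(t)$ in $J^L$. Hence $V^-$ is the value function for the deterministic discounting factor $P$.

Let $\tau^0$ be the ruin time without dividends, and put
\[
R_t=\sup_{s\le t}(x-X_s),\quad R=R_\infty,\quad \vf_t(y)=\PP(R_t\le y),\quad \vf(y)=\PP(R\le y).
\]
Then $\vf_t(x)=\PP(\tau^0>t)$ and $\vf(x)=\PP(\tau^0=\infty)$. It is classical \cite{AA} that $\vf(0)=\mu/c$, that $\vf(y)<1=\vf(\infty)$, and that $\vf$ is absolutely continuous on $[0,\infty)$ with $c\vf'=\lambda\vf-\lambda\,\vf*G$ a.e. In particular $0\le\vf'\le\lambda/c$.

\begin{lem}\label{ratio}
For every $t\ge0$ the function $\vf_t/\vf$ is nonincreasing on $[0,\infty)$. With $u(t):=c\,\vf_t(0)$ we have the inequality of measures
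\begin{equation}\label{dom}
\PP(R_t\in dy)\le\frac{u(t)}{\mu}\,\PP(R\in dy).
\end{equation}
\end{lem}
\begin{proof}
Let $0\le y<y'$. The surplus has no upward jumps and tends to infinity, so from $y$ it reaches $y'$ before ruin with probability $\vf(y)/\vf(y')$. If it does so and then survives for $t$ more units of time, it has survived up to time $t$. Hence $\vf_t(y)\ge\vf_t(y')\vf(y)/\vf(y')$, which is the first assertion. It gives
\[
\vf_t(y')-\vf_t(y)\le\frac{\vf_t(y)}{\vf(y)}\big(\vf(y')-\vf(y)\big)\le\frac{u(t)}{\mu}\big(\vf(y')-\vf(y)\big).
\]
The two sides of (\ref{dom}) have the same atom at $0$, so (\ref{dom}) follows.
\end{proof}

\section{Restricted Dividends under an Arbitrary Discounting Factor}
In this section dividends are restricted. Since $\tau^L\le\tau^0$ for every strategy,
\begin{equation}\label{upper}
V^+(x)\le MH(x),\qquad\text{where }H(x):=\int_0^\infty P(t)\vf_t(x)\,dt .
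\end{equation}
We look for a rate-blind strategy whose expected dividend rate is at least a fixed multiple of $\vf_t(x)$ at every time $t$. Put $m=\min\{M,\mu\}$, and let $A$ be the unique root in $(0,m)$ of
\begin{equation}\label{A}
Ae^{-A/c}=me^{-m/\mu}.
\end{equation}
The root exists because $ve^{-v/c}$ is increasing on $[0,c]$ and $\mu<c$. Note that $A>me^{-m/\mu}\ge m/e$.

\subsection{Solving the Equation for the Dividend Rate}
Suppose that dividends are paid at rate $\ell(y)$ when the surplus is $y$, and set $\ell=0$ on $(-\infty,0)$. We shall compare the expected dividend rate at time $t$ with
\[
g(t,y):=\E\,\ell(y-R_t),
\]
which involves only the uncontrolled process. It turns out that $g$ solves the backward equation of the uncontrolled surplus with an additional loss term $u(t)\ell'(y)$, whereas the dividends cause the loss term $\ell(y)g_y$. By (\ref{dom}), the first term dominates the second at all times if $\mu\ell'/\ell$ is the derivative of $\E\,\ell(y-R)$. This leads to the equation
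\begin{equation}\label{ell}
\ell(y)=m\exp\Big\{\frac{\E\,\ell(y-R)-m}{\mu}\Big\},\qquad y\ge0 .
\end{equation}

\begin{lem}\label{exist}
The iteration of (\ref{ell}) started from $m\mathbf 1_{[0,\infty)}$ decreases to a solution $\ell$. On $[0,\infty)$ this solution is nondecreasing and Lipschitz continuous, with $\ell(0)=A$ and $\ell(\infty)=m$.
\end{lem}
\begin{proof}
The right side of (\ref{ell}) is order preserving in $\ell$. It maps nondecreasing functions with values in $[0,m]$ to nondecreasing functions with values in $[me^{-m/\mu},m]$. So the iterates decrease, and their limit solves (\ref{ell}) by dominated convergence. Separating the atom $\mu/c$ of $R$ at $0$, we obtain
\begin{equation}\label{volt}
\log\ell(y)-\frac{\ell(y)}c=\log m-\frac m\mu+\frac1\mu\int_0^\infty\ell(y-z)\vf'(z)\,dz .
\end{equation}
At $y=0$ this is (\ref{A}). When $y$ increases by $h$, the integral increases by at most $\frac\lambda c\int_y^{y+h}\ell\le\lambda mh/c$. The derivative of $\log v-v/c$ on $(0,m]$ is at least $1/m-1/c>0$, so $\ell$ is Lipschitz continuous. Finally, $v=\ell(\infty)$ satisfies $ve^{-v/\mu}=me^{-m/\mu}$ and $v\le m\le\mu$, which forces $v=m$.
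\end{proof}

From now on $\ell$ denotes this solution. It is right-continuous on $\mathbb R$, and so is $g(t,\cdot)$.

\begin{lem}\label{sub}
The function $g$ is Lipschitz continuous on $[0,\infty)^2$, and almost everywhere on this set
\begin{equation}\label{subeq}
g_t\le\big(c-\ell(y)\big)g_y-\lambda g+\lambda\int g(t,y-z)\,dG(z).
\end{equation}
\end{lem}
\begin{proof}
Let $y\ge0$ and $h>0$. Integrate the nonnegative function $z\mapsto\ell(y+h-z)-\ell(y-z)$ against both sides of (\ref{dom}), and use (\ref{ell}). This gives
\begin{equation}\label{grad}
0\le g(t,y+h)-g(t,y)\le u(t)\log\frac{\ell(y+h)}{\ell(y)} .
\end{equation}
As $u\le c$ and $\ell\ge A$, the function $g$ is Lipschitz continuous in $y$, uniformly in $t$.

Next, $R_{t+h}=\max\{R_h,\;x-X_h+R'_t\}$, where $R'_t$ is a copy of $R_t$ independent of the path on $[0,h]$. If there is no claim in $[0,h]$, then $R_{t+h}=(R'_t-ch)^+$. We have
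\begin{align*}
\E\,\ell\big(y-(R_t-ch)^+\big)&=g(t,y+ch)-\E\big[\ell(y+ch-R_t)-\ell(y);\,R_t<ch\big]\\
&=g(t,y+ch)-\vf_t(0)\big(\ell(y+ch)-\ell(y)\big)+O(h^2)
\end{align*}
uniformly in $(t,y)$, because $\PP(0<R_t<ch)=O(h)$ by (\ref{dom}). A claim occurs in $[0,h]$ with probability $O(h)$, so $g$ is Lipschitz continuous in $t$ as well.

If there is exactly one claim in $[0,h]$, of size $z$, then $z+R'_t-ch\le R_{t+h}\le z+R'_t$. By the right-continuity of $\ell$, the event of exactly one claim contributes $\lambda h\int g(t,y-z)dG(z)+o(h)$ to $g(t+h,y)$. Two or more claims contribute $O(h^2)$. Hence, wherever $g$ and $\ell$ are differentiable,
\[
g_t=cg_y-u(t)\ell'(y)-\lambda g+\lambda\int g(t,y-z)\,dG(z).
\]
At such points (\ref{grad}) gives $\ell(y)g_y\le u(t)\ell'(y)$, and (\ref{subeq}) follows.
\end{proof}

\subsection{The Return of the Strategy}
Let $L^*$ be the strategy with dividend rate $l^*_t=\ell(X^{L^*}_t)$, and let $\tau^*$ be its ruin time. It is well defined since $\ell$ is Lipschitz continuous on $[0,\infty)$ and $\ell\le m<c$. It depends neither on $D$ nor on $P$. Put
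\[
A(x)=\E\big[\ell(x-R)\mid R\le x\big].
\]
By Lemma \ref{exist}, $A\le A(x)\le m$, and $A(x)\to m$ as $x\to\infty$.

\begin{thm}\label{main}
Let dividends be restricted and $\mu>0$. For all $x,t\ge0$,
\begin{equation}\label{point}
\E\big[l^*_t;\,\tau^*>t\big]\ge A(x)\,\vf_t(x).
\end{equation}
Consequently, for every discounting factor independent of $X$,
\begin{equation}\label{chain}
A(x)H(x)\le J^{L^*}(x)\le V^-(x)\le V(x)\le V^+(x)\le MH(x).
\end{equation}
In particular $V^+(x)\le(M/A)\,J^{L^*}(x)$, and $M/A<e^{M/\mu}\le e$ when $M\le\mu$.
\end{thm}
\begin{proof}
Let $\Phi_s(y)$ solve $\partial_s\Phi_s=c-\ell(\Phi_s)$ with $\Phi_0(y)=y\ge0$, and fix $T>0$. The map $(s,y)\mapsto(T-s,\Phi_s(y))$ is bi-Lipschitz from $[0,T]\times[0,\infty)$ onto its image. By Fubini's theorem, for almost every $y$ the function $g$ is differentiable and satisfies (\ref{subeq}) at $(T-s,\Phi_s(y))$ for almost every $s$. For such $y$ we integrate the derivative of $s\mapsto e^{-\lambda s}g(T-s,\Phi_s(y))$. Since $g(0,\cdot)=\ell$, we get
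\begin{equation}\label{int}
g(T,y)\le e^{-\lambda T}\ell(\Phi_T(y))+\int_0^T\lambda e^{-\lambda s}\int g\big(T-s,\Phi_s(y)-z\big)\,dG(z)\,ds .
\end{equation}
Both sides are right-continuous in $y$, because $\Phi_s$ is continuous and increasing. So (\ref{int}) holds for all $y\ge0$.

Let $j(t,y)$ be the left side of (\ref{point}) for initial surplus $y\ge0$, and let $j(t,y)=0$ for $y<0$. Conditioning on the first claim shows that $j$ satisfies (\ref{int}) with equality. The number $d=\sup_{t\le T,\,y\in\mathbb R}(g-j)^+(t,y)\le m$ therefore satisfies $d\le(1-e^{-\lambda T})d$. Hence $d=0$, that is, $j\ge g$.

Regard $\ell$ as the distribution function of a measure on $[0,\infty)$ with an atom $A$ at $0$. By Lemma \ref{ratio},
\[
g(t,x)=\int_{[0,x]}\vf_t(x-z)\,d\ell(z)\ge\frac{\vf_t(x)}{\vf(x)}\int_{[0,x]}\vf(x-z)\,d\ell(z)=A(x)\vf_t(x).
\]
This proves (\ref{point}). Multiplying it by $P(t)$ and integrating gives the first inequality in (\ref{chain}). The last one is (\ref{upper}).
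\end{proof}

\begin{rem}
If $M\le\mu$, then $A(x)/M\to1$. So $L^*$ is asymptotically optimal for large initial surplus, uniformly over all discounting factors with finite value. It is also safe: letting $t\to\infty$ in (\ref{point}) gives $\PP(\tau^*=\infty)\ge A(x)\vf(x)/m\ge\vf(x)/e$, for every $M$.
\end{rem}

\begin{rem}
In the Vasicek model $dr_t=a(\hat b-r_t)dt+\hat\delta\,dB_t$, $r_0=r$, considered in \cite{TZ}, we have \cite{Va}
\[
P(t)=\exp\Big\{-bt-\frac{r-b}{a}(1-e^{-at})-\frac{\hat\delta^2}{4a^3}(1-e^{-at})^2\Big\},\qquad b=\hat b-\frac{\hat\delta^2}{2a^2}.
\]
Thus (\ref{chain}) bounds the value function of \cite{TZ} from both sides by the same integral, with constants that do not depend on $r,a,\hat b,\hat\delta$. For exponential claims with parameter $\beta$ we have $\vf(y)=1-(1-\mu/c)e^{-\beta\mu y/c}$, and differentiating (\ref{volt}) gives the separable equation
\[
\ell'=\frac{\beta\ell}{c-\ell}\Big(\ell-m+\mu\log\frac m\ell\Big),\qquad\ell(0)=A .
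\]
\end{rem}

\section{Unrestricted Dividends under a Nonnegative Interest Rate}
The constant $M/A$ grows linearly in $M$ once $M>\mu$. In this section we remove the bound on the dividend rate and assume instead that $D$ is nonincreasing. For $p\in(0,1)$ let $K(p)$ be the root in $(1,\infty)$ of
\[
Ke^{1-K}=p ,
\]
and put $k(y)=K(\vf(y))$. The function $k$ is nonincreasing, locally Lipschitz continuous and larger than $1$.

The strategy pays out the fraction $1/k(y)$ of the premium whenever the controlled surplus is at its running maximum $y$. To define it, fix $z\in[0,x]$ and let $\psi:[z,\infty)\to[z,\infty)$ be the inverse of $y\mapsto z+\int_z^y\frac{k(v)}{k(v)-1}dv$. Then
\[
\psi(z)=z,\qquad\psi'(s)=1-\frac1{k(\psi(s))},\qquad\psi(s)\le s .
\]
With $S_t=\sup_{s\le t}X_s$ we set
\[
L^z_t=S_t-\psi(S_t).
\]
This strategy starts with the lump sum $x-\psi(x)$, and its surplus is $\psi(S_t)-(S_t-X_t)$. Again it depends neither on $D$ nor on $P$.

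\begin{thm}\label{unres}
Let dividends be unrestricted and $\mu>0$. For every nonincreasing discounting factor independent of $X$ and all $0\le z\le x$,
\begin{equation}\label{second}
V^+(x)\le z+K(\vf(z))\,J^{L^z}(x).
\end{equation}
In particular, the choice $z=0$ earns at least $V^+(x)/K(\mu/c)$.
\end{thm}
\begin{proof}
For any strategy we have $L_t\le X_t$ when $t<\tau^L$, and $\tau^L\le\tau^0$. So the dividends paid up to time $t$ and before ruin never exceed $S_{t\wedge\tau^0}$. Since $D$ is nonincreasing, their discounted sum is at most $x+\int_0^{\tau^0}D_t\,dS_t$. Writing $T_s$ for the time at which $X$ first reaches $s\ge x$, we obtain
\begin{equation}\label{prophet}
V^+(x)\le x+\int_x^\infty\E\big[P(T_s);\,T_s<\tau^0\big]ds .
\end{equation}
If $\sigma$ denotes the ruin time of $L^z$, the same change of variable gives
\begin{equation}\label{tax}
J^{L^z}(x)=x-\psi(x)+\int_x^\infty\frac{\E[P(T_s);\,T_s<\sigma]}{k(\psi(s))}\,ds .
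\end{equation}

We use the following standard facts, see \cite[Section 2]{KZ}. The excursions of $X$ below its maximum, indexed by the level $v$ of the maximum, form a Poisson point process with intensity $dv\otimes n$. The function $\bar n(y):=n(\text{depth}>y)$ equals $\vf'(y)/\vf(y)$ for almost every $y$. The time $T_s$ is $(s-x)/c$ plus the total duration of the excursions at levels below $s$.

Up to null sets, $\{T_s<\tau^0\}$ is the event that no excursion at a level $v\in[x,s)$ is deeper than $v$. Likewise, $\{T_s<\sigma\}$ is the event that none is deeper than $\psi(v)$. Conditioning a Poisson point process to have no point in a set amounts to deleting its points in that set. As $\psi(v)\le v$, the second conditioning deletes more excursions and makes $T_s$ smaller. Since $P$ is nonincreasing,
\begin{equation}\label{cond}
\E[P(T_s)\mid T_s<\sigma]\ge\E[P(T_s)\mid T_s<\tau^0].
\end{equation}

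From $\log\vf=\log k+1-k$ we get $\bar n\,k/(k-1)=-k'$ a.e. Hence
\[
\pi(s):=e^{-\int_z^s\bar n(\psi(v))dv}=e^{k(\psi(s))-k(z)},\qquad
\pi_0(s):=e^{-\int_z^s\bar n(v)dv}=\frac{\vf(z)}{\vf(s)} .
\]
The two conditioning events in (\ref{cond}) have probabilities $\pi(s)/\pi(x)$ and $\pi_0(s)/\pi_0(x)$, and $\pi(x)\le\pi_0(x)$. So the ratio of the integrand in (\ref{tax}) to the integrand in (\ref{prophet}) is at least
\[
\frac{\pi(s)}{k(\psi(s))\,\pi_0(s)}=\frac{\vf(s)}{k(z)\,\vf(\psi(s))}\ge\frac1{k(z)} .
\]
Finally, $x-\psi(x)=\int_z^xdv/k(\psi(v))\ge(x-z)/k(z)$. This proves (\ref{second}).
\end{proof}

\begin{rem}
If $\vf(z)=0.99$, the factor in (\ref{second}) is below $1.15$. Since $V^+(x)\ge x$, the choice $z=\sqrt x$ is asymptotically optimal as $x\to\infty$, uniformly over all nonincreasing discounting factors with finite value. For $z=x$ there is no lump sum and the dividend rate is below $c$, so this strategy is also available for restricted dividends with $M\ge c$.
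\end{rem}

\section{Sharpness of the Constants}
We now show that $M/A$ and $K(\mu/c)$ cannot be lowered. This remains so if $V^+$ is replaced by $V$, and our strategies are replaced by the best rate-blind strategy for the given yield curve.

\subsection{Extended Vasicek Process as an Interest Rate}
Let $P$ be smooth and positive with $P(0)=1$, and let $B$ be a Brownian motion independent of $X$. For $n\ge1$ put
\[
dZ_t=-nZ_t\,dt+n^2dB_t,\quad Z_0=0,\qquad I_t=\int_0^tZ_s\,ds,\qquad D_t=P(t)e^{-I_t-\frac12\operatorname{Var}I_t}.
\]
The short rate is $Z_t$ plus a smooth deterministic function. This is the extended Vasicek model of Hull and White \cite{HW}, fitted to the bond prices $P$. Let $V_n$ be its value function for restricted dividends.

\begin{lem}\label{HWlem}
If $G$ is continuous, then $V_n(x)\to MH(x)$ as $n\to\infty$.
\end{lem}
\begin{proof}
Fix $\eta>0$ and pay at rate $l_s=M\mathbf 1_{\{s\ge\eta,\;Z_s>-3n^2/4\}}$. For $t>\eta$ let $\PP^t$ be the measure with density $D_t/P(t)$. Under $\PP^t$ the process $X$ keeps its law and remains independent of $Z$. For $s\le t$ the variable $Z_s$ is Gaussian under $\PP^t$, with variance at most $n^3/2$ and mean
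\[
-\operatorname{Cov}(Z_s,I_t)=-\frac{n^2}2\Big[2-e^{-ns}-e^{-n(t-s)}-e^{-ns}(1-e^{-nt})\Big].
\]
Thus, in $\PP^t$-probability, $Z_s/n^2\to-1$ for $0<s<t$, whereas $Z_t/n^2\to-1/2$. It follows that $\E^tL_t\to0$ and $\PP^t(l_t=M)\to1$.

Since $G$ is continuous, $\inf_{\eta\le s\le t}X_s>0$ almost surely on $\{\tau^0>t\}$. On this event $\tau^L>t$ whenever $L_t$ is smaller than that infimum. Therefore
\[
\liminf_{n\to\infty}\E\big[D_tl_t;\,\tau^L>t\big]\ge MP(t)\vf_t(x),\qquad t>\eta .
\]
Apply Fatou's lemma, let $\eta\downarrow0$, and use (\ref{upper}).
\end{proof}

So for continuous claims, $V^-(x)$ and $MH(x)$ are the infimum and the supremum of the restricted value $V(x)$ over all interest rate models with the given smooth yield curve.

\subsection{Pareto Claims}
By a change of the monetary unit we may take $c=1$, so that $\mu\in(0,1)$. For $\e\in(0,1)$ let
\[
1-G(y)=(1+y)^{-1-\e},\qquad\lambda=\e(1-\mu).
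\]
The net profit rate is $\mu$ for every $\e$. Put
\[
\Lambda(y)=\lambda(1-G(y)),\qquad\kappa(y)=1-\int_0^y\Lambda(z)\,dz=\mu+(1-\mu)(1+y)^{-\e}.
\]
Note that $(1+y)\Lambda(y)\le\e$. One may think of $\kappa(t)$ as the profit rate which the company experiences on the time scale $t$.

\begin{lem}\label{lower}
\textup{(i)} For all $t>0$ we have $\vf_t(x)\ge e^{-\e}\kappa(t)$.

\textup{(ii)} Let $\eta\in(0,1)$, $q>0$ and $0<l\le\kappa(1/q)$. The strategy which pays at rate $l$ from time $\eta/q$ on satisfies
\[
q\,\E\int_0^{\tau^L}e^{-qt}dL_t\ge l\,\big(e^{-\eta}-e^{-1/\eta}\big)\big(\kappa(1/q)-C\e\big),
\]
where $C$ depends only on $\eta$ and $\mu$.
\end{lem}
\begin{proof}
For $T>0$ let $X'$ be the surplus with all claims larger than $T$ removed. Its net profit rate is at least $\kappa(T)$, so it is never ruined with probability at least $\kappa(T)$. The removed claims are independent of $X'$ and arrive at rate $\Lambda(T)\le\e/T$. Taking $T=t$ gives (i).

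For (ii) take $T=1/q$. We have $X=X'$ on $[0,T/\eta]$ outside an event of probability at most $\e/\eta$. The variance of $X'$ per unit of time is at most $2\int_0^Tz\Lambda(z)dz\le2\e T$. By Kolmogorov's inequality, $X'_t\ge\kappa(T)t-\mu\eta T$ on $[0,T/\eta]$ outside an event of probability at most $2\e/(\mu^2\eta^3)$. For $t\ge\eta T$ this lower bound is at least $l(t-\eta T)=L_t$. Hence $\PP(\tau^L\ge T/\eta)\ge\kappa(T)-C\e$, which gives (ii).
\end{proof}

Next we construct the yield curves. Let $\omega$ be a positive continuous function on $[\mu,1]$, extended by $\omega(1)$ to the right, and put
\[
\nu(dq)=\e(1-\mu)\,q^\e e^{-q}\,\omega\big(\mu+(1-\mu)q^\e\big)\,dq,\qquad Q(t)=\int_0^\infty e^{-qt}\nu(dq).
\]
Substitute $q=s/(1+t)$, and use that $\omega$ is bounded and uniformly continuous. As $\e\to0$ we obtain, uniformly in $t\ge0$,
\begin{equation}\label{Q}
Q(t)=\Lambda(t)\big[\omega(\kappa(t))+o(1)\big],\qquad-(1+t)Q'(t)=\Lambda(t)\big[\omega(\kappa(t))+o(1)\big].
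\end{equation}
In particular $(1+t)Q(t)=O(\e)$. The substitutions $v=\kappa(t)$ and $v=\mu+(1-\mu)q^\e$, with dominated convergence, give
\begin{equation}\label{limits}
\int_0^\infty Q(t)\kappa(t)\,dt\to\int_\mu^1v\,\omega(v)\,dv,\qquad
\int_0^1\kappa(1/q)^i\,\frac{\nu(dq)}q\to\int_\mu^1v^i\omega(v)\,dv\quad(i=1,2).
\end{equation}

\begin{lem}\label{blind}
Let $\gamma\in C^1[\mu,1]$ be positive and satisfy
\begin{equation}\label{ode}
\gamma'(v)=v\,\omega(v)-2\sqrt{\omega(v)\gamma(v)} .
\end{equation}
Fix $x\ge0$ and $\eta>0$. If $\e$ is small enough, then for every $T>0$ and every rate-blind strategy, restricted or not,
\[
\E\int_{[0,T]\cap[0,\tau^L)}Q(t)\,dL_t+\gamma(\kappa(T))\,\PP(\tau^L>T)\le\gamma(1)+\eta .
\]
\end{lem}
\begin{proof}
Let $\gamma_\eta(v)=\gamma(v)+\eta(v-\mu)$. Define $f(t,y)=Q(t)(1+y)+\gamma_\eta(\kappa(t))$ for $y\ge0$, and $f(t,y)=0$ for $y<0$. For $y\ge0$ we compute
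\begin{align*}
\mathcal Lf&:=f_t+f_y+\lambda\int\big(f(t,y-z)-f(t,y)\big)dG(z)\\
&=Q'(t)(1+y)-\gamma_\eta'(\kappa(t))\Lambda(t)+Q(t)\big(\kappa(y)-\Lambda(y)\big)-\gamma_\eta(\kappa(t))\Lambda(y).
\end{align*}
Only the states $y\le x+t$ can be reached, and for them $w=(1+y)/(1+t)\le1+x$. Moreover,
\[
\kappa(y)\le\kappa(t)+t\Lambda(y),\qquad\Lambda(y)=\Lambda(t)w^{-1-\e}\ge(1+x)^{-\e}\Lambda(t)/w .
\]
Write $v=\kappa(t)$. By (\ref{Q}), and because $\gamma$ is bounded away from $0$,
\begin{align*}
\frac{\mathcal Lf}{\Lambda(t)}&\le v\,\omega(v)-\gamma'(v)-\eta-\omega(v)w-\frac{\gamma(v)-o(1)}{w}+o(1)\\
&\le v\,\omega(v)-\gamma'(v)-\eta-2\sqrt{\omega(v)\gamma(v)}+o(1)=-\eta+o(1),
\end{align*}
uniformly over the reachable states. So $\mathcal Lf\le0$ there when $\e$ is small.

A payment $dL_t$ before ruin lowers $f$ by $Q(t)dL_t$. A ruin caused by dividends only produces a further drop to $0$. Compensating the claims, we see that
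\[
f(t,X^L_t)\mathbf 1_{\{t<\tau^L\}}+\int_{[0,t]\cap[0,\tau^L)}Q(s)\,dL_s
\]
is a supermartingale, bounded on $[0,T]$, with initial value at most $f(0,x)$. It remains to note that $f(T,y)\ge\gamma(\kappa(T))$ for $y\ge0$, and that $f(0,x)=\gamma(1)+\eta(1-\mu)+O(\e)$.
\end{proof}

\begin{thm}\label{sharp}
Fix $c>\mu>0$, $x\ge0$ and $\delta>0$. In each of the following cases there is a surplus with premium rate $c$, net profit rate $\mu$ and Pareto claims, together with an independent interest rate of the stated type, such that $0<V^-(x)<\infty$ and the stated inequality holds.

\textup{(i)} For restricted dividends with any given $M>0$, and an extended Vasicek rate,
\[
V(x)\ge(M/A-\delta)\,V^-(x).
\]
If $M\le\mu$, the rate may instead be taken to be a positive random constant.

\textup{(ii)} For unrestricted dividends, and a rate which is a positive random constant,
\[
V(x)-x\ge\big(K(\mu/c)-\delta\big)\,V^-(x).
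\]
\end{thm}
\begin{proof}
Take $c=1$. If $\omega=\gamma/\zeta^2$ for a positive function $\zeta$, then (\ref{ode}) reads
\begin{equation}\label{ode2}
\zeta\,\frac{d\gamma}{dv}=\gamma\Big(\frac v\zeta-2\Big).
\end{equation}

(i) Let $\theta=M/\mu$ if $M<\mu$. If $M\ge\mu$, let $\theta<1$ be close to $1$. Let $A_\theta\in(0,\theta\mu)$ solve $A_\theta e^{-A_\theta}=\theta\mu e^{-\theta}$. For $\xi\in[A_\theta,\theta]$ put
\[
v=\frac{A_\theta e^{\xi-A_\theta}}{\xi},\qquad\zeta=v(1-\xi),\qquad\gamma=\xi(1-\xi),\qquad\omega=\gamma/\zeta^2 .
\]
Then $dv/d\xi=-\zeta/\xi<0$, and $v$ decreases from $1$ to $\mu$. So $\gamma$ and $\omega$ are smooth positive functions of $v\in[\mu,1]$. Both sides of (\ref{ode2}) equal $\xi(2\xi-1)$, and
\[
\gamma(1)=A_\theta(1-A_\theta),\qquad\gamma(\mu)=\theta(1-\theta),\qquad\int_\mu^1v\,\omega(v)\,dv=\theta-A_\theta .
\]
Fix $\eta\in(0,1)$ and let $\e$ be small. Choose $T$ so large that $\gamma(\kappa(T))\ge\gamma(\mu)-\eta$ and $M\int_T^\infty Q\le\eta$. Put
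\[
q_0=\eta/T,\qquad\bar Q(t)=Q(t)+\frac{\gamma(\mu)}M\,q_0e^{-q_0t},\qquad P(t)=\bar Q(t)/\bar Q(0).
\]
For a restricted strategy, the second term of $\bar Q$ contributes at most $\gamma(\mu)\big(q_0T+\PP(\tau^L>T)\big)$ to $\E\int_0^{\tau^L}\bar Q\,dL$. Lemma \ref{blind} therefore gives
\[
\bar Q(0)V^-(x)\le A_\theta(1-A_\theta)+4\eta .
\]
On the other hand, Lemma \ref{lower}(i), (\ref{limits}) and $\vf_t(x)\ge\mu$ give
\[
\liminf_{\e\to0}\bar Q(0)H(x)\ge\Sigma:=\theta-A_\theta+\frac\mu M\,\theta(1-\theta).
\]
If $M<\mu$, then $A_\theta=A$ and $\Sigma=1-A$. If $M\ge\mu$, then $A_\theta\to A$ and $\Sigma\to1-A$ as $\theta\uparrow1$. Choosing $\theta$, $\eta$ and $\e$ in this order, we can thus make $MH(x)/V^-(x)>M/A-\delta$. Lemma \ref{HWlem} provides the required extended Vasicek rate.

The curve $P$ is also generated by $D_t=e^{-\rho t}$, where the law of $\rho$ is proportional to $\nu$ plus an atom of mass $q_0\gamma(\mu)/M$ at $q_0$. Observing $D$ reveals $\rho$ at once. If $M\le\mu$, we may use the strategy of Lemma \ref{lower}(ii) with $q=\rho$ and $l=M$. By (\ref{limits}), this gives $\liminf_{\e\to0}\bar Q(0)V(x)\ge(e^{-\eta}-e^{-1/\eta})M\Sigma$, and the same conclusion follows.

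(ii) Let $K_0>K(\mu)$, so that $K_0e^{1-K_0}<\mu$. For $\xi\in(1,K_0]$ put
\[
v=\frac{K_0e^{\xi-K_0}}{\xi},\qquad\zeta=v\Big(1-\frac1\xi\Big),\qquad\gamma=(\xi-1)e^{-\xi},\qquad\omega=\gamma/\zeta^2 .
\]
Then $dv/d\xi=\zeta>0$, and $v$ increases from $\mu$ to $1$ on an interval $[\xi_0,K_0]$ with $\xi_0>1$. Both sides of (\ref{ode2}) equal $(2-\xi)e^{-\xi}$, and
\[
\gamma(1)=(K_0-1)e^{-K_0},\qquad\int_\mu^1v^2\omega(v)\,dv=K_0e^{-K_0}(K_0-\xi_0).
\]
Let $D_t=e^{-\rho t}$, where $\rho$ has law $\nu/Q(0)$. Letting $T\to\infty$ in Lemma \ref{blind} gives
\[
\limsup_{\e\to0}Q(0)V^-(x)\le\gamma(1).
\]
Now use Lemma \ref{lower}(ii) with $q=\rho$ and $l=\kappa(1/\rho)$, apply (\ref{limits}), and let $\eta\downarrow0$. This gives $\liminf_{\e\to0}Q(0)V(x)\ge\int_\mu^1v^2\omega(v)dv$. Since $Q(0)x\to0$,
\[
\liminf_{\e\to0}\frac{V(x)-x}{V^-(x)}\ge K_0\,\frac{K_0-\xi_0}{K_0-1}.
\]
As $K_0\downarrow K(\mu)$ we have $\xi_0\downarrow1$, and the right side tends to $K(\mu)$.
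\end{proof}

\begin{rem}
If $M=\mu$ and $\mu/c\to0$, then $M/A\to e$. Hence $e$ is the smallest constant that is valid for all models with $M\le\mu$. For unrestricted dividends there is no absolute constant, because $K(p)\sim\log(1/p)$ as $p\to0$.
\end{rem}

\section{Concluding Remarks}
For a profitable compound Poisson surplus and an independent interest rate, we have determined how far the optimal dividend value can depend on the dynamics of the rate once the initial yield curve is given. The largest possible ratio is $M/A$ for restricted dividends, and this is less than $e$ when $M\le\mu$. For unrestricted dividends and nonnegative rates it is $K(\mu/c)$. In both cases the corresponding guarantee is achieved by one strategy which does not even use the yield curve, and it holds against complete foresight.

The constants are sharp in the worst case over claim distributions and interest rate models. For a fixed claim distribution, or within the Vasicek model with constant coefficients, the best constant may be smaller. We have not identified the exactly optimal strategy of any particular model. We have also not determined the best constant for nonnegative rates when $\mu<M<c$. Finally, the independence of the interest rate and the claims is used in both inequalities, and it would be interesting to know under which forms of dependence they survive.

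\end{document}
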